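# Single-Exponential Exact Algorithms for Depot-Based Traveling Salesman Problems with Neighborhoods in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider shortest tours that leave a given depot and visit $n$ neighborhoods in the plane, each a finite union of polygons and ellipses. Known exact methods search over visiting orders and have no worst-case guarantee better than $n!$. We solve the problem exactly in time $2^{O(n)}$ times a polynomial in the input size. The result covers the close-enough traveling salesman problem, and it allows paired pickups and deliveries when the vehicle capacity does not bind. For polygonal neighborhoods, we allow arbitrary precedence constraints and reduce the exponential factor to $(3+\varepsilon)^n$ on a real RAM. In contrast, unless $\mathrm{FPT}=\mathrm{W}[1]$, the one-commodity version requires a factor $2^{\Theta(n\log n)}$ for polygonal, possibly disconnected neighborhoods, even with unlimited capacity.

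**Keywords:** traveling salesman problem with neighborhoods, pickup-and-delivery, exact algorithms, dynamic programming, touring polygons.

## 1 Introduction

In the *traveling salesman problem with neighborhoods* (TSPN), each customer may be served anywhere in a given region. Gao, Wei and Walteros (2023) added pickup and delivery requirements, and distinguished three versions of the resulting problem (PDTSPN):

- In the *one-to-one* (1-1) version, each pickup must precede its own delivery.
- In the *many-to-many* (M-M) version, there is one commodity and the load must stay nonnegative.
- In the *one-to-many-to-one* (1-M-1) version, all goods come from or go to the depot, and the load must respect the capacity.

When customers are points, dynamic programming over subsets solves all of these in $2^n n^{O(1)}$ steps (Bellman, 1962; Held and Karp, 1962). With neighborhoods, the state also contains the position of the vehicle. Different positions favor different orders of the same customers, so it appears that all orders may have to be kept.

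This paper asks whether a search over all orders is really needed. For TSPN with a depot and for the uncapacitated 1-1 version, it is not. For the other two versions, it essentially is, unless $\mathrm{FPT}=\mathrm{W}[1]$.

### 1.1 Literature review

#### 1.1.1 Pickup-and-delivery literature.

For point customers, Psaraftis (1980) gave a dynamic program for the 1-1 version, and Hernández-Pérez and Salazar-González (2004) gave a branch-and-cut method for the M-M version. For neighborhoods, Gao et al. (2023) proposed a Benders decomposition whose master problem selects the order; its cuts were corrected in an erratum.

Gao et al. also proved a local condition for TSPN: every turning point of an optimal tour lies in a neighborhood that the tour meets nowhere else. A version of this condition is the key to our treatment of curved neighborhoods. Their distinction between crossing a neighborhood and serving it drives our lower bound.

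#### 1.1.2 TSPN literature.

TSPN was introduced by Arkin and Hassin (1994). Methods with optimality guarantees include those of Behdani and Smith (2014) and Coutinho et al. (2016) for disks, and of Fekete et al. (2026) for polygons. Birgin and Ertel (2026) give a recent account and a heuristic. To our knowledge, no exact algorithm with a factor $2^{o(n\log n)}$ was known, even for disks or convex polygons.

For a prescribed order, Dror et al. (2003) showed that touring convex polygons takes polynomial time and that touring non-convex polygons is NP-hard; see also Casel et al. (2026). We know of no earlier fixed-parameter algorithm for the non-convex Euclidean case.

Several of our tools are classical. Passing and reflecting rays appear in Dror et al. (2003). Pruning beams because shortest paths do not cross comes from algorithms for polyhedral surfaces (Mitchell et al., 1987; Chen and Han, 1990). The "one angle, one split" rule of Chen and Han does not carry over, because beams with different histories can interleave here. We replace it by a count in the manner of Kővári et al. (1954). Our lower bound uses the path-splitting idea of Canny and Reif (1987).

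### 1.2 Contributions

All results concern the Euclidean plane and a given depot. The neighborhoods are unions of $N$ triangles and ellipses in total, and $L$ is the bit length of the input.

1. We prove that $2^{O(n)}N^{O(1)}$ routes suffice to describe the optimal paths to all points of the plane (Theorem 1). This holds for paired precedence constraints, and for arbitrary precedence constraints if there are no ellipses. In both cases we obtain an exact algorithm with running time $2^{O(n)}L^{O(1)}$ (Theorem 2).
2. For polygonal neighborhoods, we give a real-RAM algorithm with running time $(3+\varepsilon)^nN^{O(1/\varepsilon)}$ (Theorem 3). The base drops to $\sqrt7+\varepsilon$ for the uncapacitated 1-1 version, and to $2+\varepsilon$ for touring non-convex polygons in a given order.
3. We show that the M-M and 1-M-1 versions, with disconnected polygonal neighborhoods, cannot be solved in time $2^{o(n\log n)}L^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem 4, with the usual computable $o(\cdot)$). This bound is tight.

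Section 2 fixes the setting, Section 3 counts optimal routes, Section 4 gives the algorithms and the lower bound, and Section 5 concludes.

## 2 Problem Description

### 2.1 Preliminaries

Let $I=\{1,\dots,n\}$ be the set of customers and let $p_0$ be the depot. A *piece* is a closed triangle, possibly a segment or a point, or a closed solid ellipse. Each neighborhood $U_i$ is a nonempty union of pieces, and there are $N$ pieces in total. Neighborhoods may overlap, have holes, or be disconnected.

Precedence constraints are given by a partial order $\prec$ on $I$. An *ideal* is a set $S\subseteq I$ that is closed under taking predecessors. The minimal elements of $I\setminus S$ are the *available* customers. For a point $y$, let $S\oplus y$ be the largest ideal contained in $S\cup\{i: y\in U_i\}$.

**Definition 1 (Service).** A path $\gamma$ from $p_0$, parametrized by length, *serves* an ideal $S$ if there are *service times* $t_i$, $i\in S$, with $\gamma(t_i)\in U_i$ and $t_i\le t_j$ whenever $i\prec j$. Let $V_S(x)$ be the length of a shortest such path that ends at $x$.

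The optimal tour has length $V_I(p_0)$.

**Definition 2 (Route).** A *route* $w$ is an ordering of the customers that respects $\prec$, together with one piece for each customer. Let $F_w(x)$ be the length of a shortest path from $p_0$ to $x$ that visits these pieces in this order.

Each $F_w(x)$ is the value of a convex program, and $V_I=\min_wF_w$. Until Section 4.3 we assume the following.

**Assumption 1.** The instance is of one of two kinds.

- **(P)** All pieces are triangles, and $\prec$ is arbitrary.
- **(E)** Ellipses are allowed, and $\prec$ consists of disjoint pairs, each a *pickup* preceding its *delivery*. Customers may be unpaired.

### 2.2 Solution Characterization

The set $Q$ of *corners* consists of the depot, the triangle vertices, two boundary points of each ellipse, and the isolated intersection points of any two piece boundaries. Removing $Q$ from the union of the boundaries leaves disjoint open *arcs*. There are $O(N^2)$ corners and arcs. Each arc is straight or elliptic, ends at corners, and is contained in or disjoint from each piece.

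For a path $\gamma$, let $S(t)$ be the largest ideal served by time $t$. It jumps from $S$ to $S\oplus\gamma(t)$ exactly when $\gamma$ meets an available neighborhood. This happens at a corner or on an arc.

**Lemma 1.** *Let $\gamma$ attain $V_I(x)$, and fix any service times. Then $\gamma$ turns only at service times. If $\gamma(t)$ lies on an arc at an intermediate time $t$, then the incoming and outgoing unit directions have the same component along the arc.*

*Proof.* A turn at any other time can be cut short. For the second claim, replace a short part of $\gamma$ around $t$ by two segments that meet at a variable point of the arc. The path still serves $I$, so its length is stationary at $\gamma(t)$. This is the stated condition. ∎

At an arc, an optimal path therefore either *passes* straight on or *reflects* by the mirror law.

## 3 Optimality Conditions and the Number of Optimal Routes

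This section proves our main structural result.

**Theorem 1.** *Under Assumption 1, there is a set $W$ of $2^{O(n)}N^{O(1)}$ routes such that $V_I(x)=\min_{w\in W}F_w(x)$ for every $x\in\mathbb R^2$.*

We propagate beams of paths from the corners. A single beam can split into polynomially many parts in one step. We show that, after pruning, two beams share only a bounded number of ways to continue. Consequently, all but a few beams split into a bounded number of parts.

In case (E), we assume for now that each arc lies on the boundary of only one piece. The customer of that piece *owns* the arc. This assumption is removed at the end of the section.

### 3.1 Trajectory-Related Objects

A *source* is a pair $(S,v)$ of an ideal and a corner with $S\oplus v=S$. It has a *weight* $\omega(S,v)$, which is the length of some path from $p_0$ to $v$ that serves $S$.

A *state* is a triple $(S,R,Z)$ with $Z\subseteq R\subseteq S$. Here $S$ is the served ideal, $R$ records the owners of past reflections, and $Z$ records those owners whose neighborhood has been met again. In case (P), we always keep $R=Z=\emptyset$.

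A customer is *watched* if it is available, lies in $R\setminus Z$, or is the delivery of a pickup in $Z$.

**Definition 3 (Trajectory).** A trajectory leaves a source $(S,v)$ in some direction, in state $(S,\emptyset,\emptyset)$, and performs the following step finitely many times.

Its current *walls* are the arcs contained in watched neighborhoods, together with the arc of its last event, if any. It moves straight to the first wall. It must meet this wall transversally, and must meet no corner on the way. The segment traveled is a *chord*, and its end $y$ is an *event*.

- If $y$ lies in an available neighborhood, this is a *service event*. The set $S$ becomes $S\oplus y$, and the trajectory takes one of two *actions*: pass or reflect. In case (E), a reflection adds the owner of the arc to $R$.
- Otherwise the trajectory passes. If $y\in U_j$ with $j\in R\setminus Z$, then $j$ is added to $Z$.

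An event is *forbidden* unless, after these updates, every $j\in Z$ is a pickup whose delivery $d$ satisfies $d\in S$ and $y\notin U_d$. Trajectories contain no forbidden events.

The *length* of a trajectory includes the weight of its source. Its *outgoing ray* is the half-line along which it leaves its last event.

The interior of a chord avoids all watched neighborhoods. Hence reflections at an ellipse take place on its outer side. In case (E), a service event serves the owner of the arc, possibly its delivery, and no one else. The state and the wall determine the permitted actions and their effects.

There are at most $n$ service events and at most $n/2$ additions to $Z$. Any other event is a return to the same elliptic arc, which cannot happen twice in a row. So a trajectory has at most $3n$ events.

**Definition 4 (Beam).** Fix a source and a nonempty sequence of arcs and actions. The initial directions that realize this sequence form an open set. A *beam* is the set of trajectories given by one component of this set. Its *gate* consists of its final state, its last arc $e$, and the side of $e$ to which its outgoing rays leave.

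The next lemma expresses the familiar divergence of rays in dispersing billiards (Sinai, 1970).

**Lemma 2.** *Suppose that two trajectories start at the same corner and reflect at the same sequence of arcs. If their outgoing rays share a point $y$, then they have the same initial direction and travel the same distance from the corner to $y$.*

*Proof.* Let $x_0,\dots,x_{r+1}$ be the corner, the reflection points of the first trajectory, and $y$. Let $u_0,\dots,u_r$ be its unit directions, and define $x'_i$ likewise for the second trajectory. The vector $u_i-u_{i-1}$ is normal to the $i$th arc, and points outward if the arc is elliptic. Thus $\langle u_{i-1}-u_i,x_i'-x_i\rangle\ge0$, and
$$\sum_{i=0}^r\|x'_{i+1}-x'_i\|\ \ge\ \sum_{i=0}^r\langle u_i,x'_{i+1}-x'_i\rangle\ =\ \sum_{i=0}^r\|x_{i+1}-x_i\|+\sum_{i=1}^r\langle u_{i-1}-u_i,x'_i-x_i\rangle .$$
By symmetry the two distances are equal. Equality forces $x_1'-x_0'$ to have direction $u_0$. ∎

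In particular, the outgoing rays of a beam $a$ are pairwise disjoint. Their origins depend continuously and injectively on the initial direction, so they sweep out an open interval $J_a$ of $e$.

Let $\phi_a(x)$ be the length of the trajectory of $a$ that ends at $x\in J_a$. By the first variation of length, the derivative of $\phi_a$ along $e$ is the tangential component of the outgoing direction.

### 3.2 Local Conditions

The rule on forbidden events is our version of the local condition of Gao et al. (2023).

**Lemma 3.** *Suppose that a path attaining $V_I(x)$ begins with the path of a source, followed by a trajectory from that source and one more chord. Then the event that ends this chord is not forbidden.*

*Proof.* Suppose that it is forbidden because of $j\in Z$. Move the service of $j$ from its reflection to the first return to $U_j$. This is feasible unless $j$ is a pickup whose delivery $d$ has already been served. In that case the event lies in $U_d$, and we move the service of $d$ there. The reflection is now a turn without a service, contrary to Lemma 1. ∎

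**Lemma 4.** *If beams $a$ and $b$ have the same gate, then $J_a\cap J_b$ splits into at most five intervals, possibly single points, on each of which $\phi_a-\phi_b$ has constant sign.*

*Proof.* In case (P), unfolding the reflections gives $\phi_a(x)=\omega_a+\|x-q_a\|$, where $q_a$ is not on the line of $e$. The same holds for $b$. Squaring reduces $\phi_a=\phi_b$ to an equation of degree at most two. So the two functions either coincide or agree in at most two points.

In case (E), we show that $\phi_a-\phi_b$ is strictly monotone or constant. Suppose that its derivative vanishes at $x$. Then the two trajectories that end at $x$ have the same outgoing ray. Trace them backward from this ray.

Suppose that they separate at a point $z$, possibly $z=x$. Then one of them, say that of $a$, reflects at $z$, and the other goes straight through $z$. Let $j$ be the owner of the arc at $z$.

The two sets $R$ are equal, so the trajectory of $b$ also has a reflection with owner $j$. That reflection is not after $z$, since the trajectory of $a$ would then serve $j$ twice. So it is before $z$, and the trajectory of $b$ has added $j$ to $Z$ by the time it leaves $z$.

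As no event is forbidden, $j$ is a pickup, its delivery $d$ is in $S$, and the trajectory of $b$ avoids $U_d$ from $z$ onward. But the trajectory of $a$ serves $j$ at $z$, so it serves $d$ at or after $z$, where the two trajectories coincide. This is a contradiction.

Hence they never separate. Neither meets a corner after its start, so they are the same curve. Thus $a$ and $b$ have the same corner and the same reflection arcs. By Lemma 2, $\phi_a-\phi_b$ equals the difference of the source weights throughout $J_a\cap J_b$. ∎

### 3.3 Global Conditions

We now compare trajectories that end at different points. A *family* is a set of trajectories with a common gate and distinct end points. We write $\phi(x)$ for the length of the member that ends at $x$. The following procedure has a parameter $\ell\ge1$, with $\ell=1$ in case (E).

**Algorithm 1: Beam Pruning**

*Input:* a set $\mathcal B$ of beams with a common gate.

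1. At each point of $\bigcup_{a\in\mathcal B}J_a$, keep the shortest trajectory, breaking ties by a fixed order on $\mathcal B$. These trajectories form one family.
2. For $\ell$ rounds, replace each current family as follows.
   - (a) Extend each member by its next chord, if Definition 3 permits one.
   - (b) Among the extensions that end at the same point $y$, retain one of least length. Drop it as well if this length exceeds $\phi(x')+\|x'-y\|$ for some end point $x'$ of the family.
   - (c) Apply each permitted action to the retained extensions. Group the results by gate into new families.
3. Output the beams that contain a member of a final family.

#### 3.3.1 Optimal paths survive.

A *grazing ray* is an outgoing ray, or a ray from a corner, that is tangent to an ellipse at a point other than its origin. There are only countably many grazing rays. Indeed, there are countably many beams, and the rays of one beam are disjoint. For each $h>0$, only finitely many disjoint tangents to an ellipse can extend a distance $h$ on both sides of their contact points.

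Let $x$ lie on no arc, and let $\gamma$ attain $V_I(x)$. A trajectory *follows* $\gamma$ at time $t$ if it ends at $\gamma(t)$, has length $t$ and served set $S(t)$, and leaves in the direction in which $\gamma$ continues. We say that $\gamma$ *coasts* from $t$ if it runs straight from $\gamma(t)$ to a corner or to its end, with no change of $S(\cdot)$ strictly in between.

**Lemma 5.** *Suppose that $\gamma$ runs along no grazing ray after time $t$.*

1. *If a trajectory in a beam of $\mathcal B$ follows $\gamma$ at $t$, then so does a member of the family of Step 1.*
2. *If a member of a family follows $\gamma$ at $t$, and $\gamma$ does not coast from $t$, then the next round produces a member that follows $\gamma$ at a later time.*
3. *If $(S(t),\gamma(t))$ is a source of weight $t$, and $\gamma$ does not coast from $t$, then a one-event trajectory from this source follows $\gamma$ at a later time.*

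*Proof.* Any path to $\gamma(t)$ that serves $S(t)$ can replace the beginning of $\gamma$. So its length is at least $t$, and if its length equals $t$, the spliced path is optimal.

For 1, the trajectory kept at $\gamma(t)$ therefore has length $t$. By Lemma 1 for the spliced path, its outgoing direction has the same tangential component as that of $\gamma$. Both leave to the same side, so they agree.

For 2, the next change of $S(\cdot)$ occurs at a corner or on a wall. Since $\gamma$ does not coast, it runs straight to the first wall and reaches it at some time $t'$ without meeting a corner. It meets the wall transversally, because the ray is not grazing. By Lemma 3, the event is not forbidden.

By the first paragraph, Step 2(b) retains an extension of length $t'$ that ends at $\gamma(t')$. By Lemma 1 for the spliced path, $\gamma$ continues this extension by a pass or, at a service event, by a reflection. The proof of 3 is the same, without Step 2(b). ∎

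#### 3.3.2 Few beams survive.

**Lemma 6.** *The chords that Step 2(b) retains from one family are pairwise disjoint.*

*Proof.* Suppose that $[x,y]$ and $[x',y']$ meet at $z$. We have $x\ne x'$ and $y\ne y'$. Adding the two tests of Step 2(b) gives
$$\|x-y\|+\|x'-y'\|\le\|x'-y\|+\|x-y'\|.$$
By the triangle inequality, $z$ then lies on both $[x,y']$ and $[x',y]$.

Chords have their ends on walls and their interiors off walls. So $z$ is either interior to both chords or an end of both. In the first case the chords have the same direction, and hence coincide. In the second case, say $z=y=x'$, the second chord continues the first in a straight line. The first then leaves the elliptic gate arc inward, and the second leaves it outward. Both cases are impossible. ∎

Below, all chords leave a common gate with arc $e$, and $e[x,x']$ denotes the closed subarc between $x$ and $x'$.

**Definition 5 (Parallel Chords).** Disjoint chords $[x,y]$ and $[x',y']$ are *parallel* if they end on the same wall $f$, the subarcs $e[x,x']$ and $f[y,y']$ are disjoint, and the open region $D$ enclosed by the two chords and the two subarcs contains no corner.

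The region $D$ meets no wall. Indeed, the parts of walls off $\partial D$ lead to corners without crossing $\partial D$. The only exception is the part between the two subarcs when $f=e$, and in that case $D$ lies in the interior of the ellipse. Since $e$ and $f$ continue outside $D$, both chords leave $e$ and reach $f$ on the side of $D$.

A chord $[x,y]$ that returns to $e$ encloses a *cap* together with $e[x,y]$. The chord is *trivial* if its cap contains no corner. Its *orientation* is the order of $x$ and $y$ along $e$.

The *type* of a chord from $e$ to $f$ is its connected component in the set
$$\{(x,y)\in e\times f:\ x\neq y,\ [x,y]\cap Q=\emptyset\}.$$
This set is described by $O(|Q|)$ polynomials of bounded degree in four variables. Hence there are $N^{O(1)}$ types in all.

**Lemma 7.**

1. *Disjoint nontrivial chords of the same type are parallel.*
2. *Two trivial chords with the same orientation that extend trajectories of one beam are parallel.*
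3. *Suppose that a nontrivial chord starts between two parallel chords and is disjoint from both. Then it is parallel to both and ends between them.*
4. *If two trajectories of one beam are extended by parallel chords and the same action, then the results lie in one beam.*

*Proof.* For 1, first let $f\ne e$. The two chords and the two subarcs form a simple closed curve. Moving one chord to the other within their type contracts this curve in $\mathbb R^2\setminus Q$, so it encloses no corner. If $f=e$, the two caps contain the same nonempty set of corners. They are therefore nested, with no corner between them.

For 2, every point of $e[x,x']$ is the origin of a ray of the beam. By Lemma 2, neither chord ends there. The chords are disjoint and have the same orientation, so their caps are nested. The larger cap contains no corner.

For 3, the chord enters $D$ and ends on $e[x,x']$ or on $f[y,y']$. In the first case its cap lies in $D$, so it would be trivial. In the second case it cuts $D$ into two regions without corners.

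For 4, take a trajectory of the beam between the two given ones. Its outgoing ray enters $D$. By Lemma 2, this ray meets neither chord and does not return to $e[x,x']$. So it first meets $\partial D$ on $f$. If it were tangent there, it would continue inside $D$ and never meet $f$ again. This is impossible, because $D$ is bounded. Hence every intermediate trajectory has a chord to $f$ and admits the same action. ∎

**Proposition 1.** *Algorithm 1 outputs at most $8\cdot2^\ell\,|\mathcal B|+N^{O(\ell)}$ beams.*

*Proof.* Fix one of the $2^\ell$ sequences of actions. In each output beam that ends with these actions, choose a member of a final family as its *witness*. A witness is determined by the point at which it leaves the input gate, which we call its *base*.

Trivial chords occur only in case (E), where $\ell=1$. By parts 2 and 4 of Lemma 7, each beam of $\mathcal B$ has at most two witnesses with a trivial chord. Set these aside.

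The *signature* of a remaining witness is the sequence of types of its last $\ell$ chords. There are $T=N^{O(\ell)}$ signatures. Call two witnesses parallel if their chords are parallel in every round.

Two witnesses that belong to one family and have parallel chords reach their wall from the same side. They therefore belong to one family in the next round too. Induction on the rounds, with Lemmas 6 and 7, now gives three facts:

- Witnesses with the same signature are parallel.
- A witness whose base lies between the bases of two parallel witnesses is parallel to both.
- Two witnesses from the same beam of $\mathcal B$ are not parallel, since they would lie in the same output beam.

In particular, the witnesses from one beam have distinct signatures.

Suppose that beams $a\ne b$ of $\mathcal B$ share a signature. By the three facts, the closed subarc between the two corresponding bases contains no other base from $a$ or $b$. So different shared signatures give disjoint subarcs. Each of them contains a point where Step 1 chose $a$ and a point where it chose $b$.

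Split $e$ into the at most five intervals of Lemma 4 and the two intervals on either side of $J_a\cap J_b$. (If $J_a\cap J_b$ is empty, split $e$ between $J_a$ and $J_b$.) In none of these intervals does Step 1 choose both $a$ and $b$. Hence $a$ and $b$ share at most six signatures.

A beam with seven or more signatures is thus determined by any seven of them. There are at most $T^7$ such beams, and each has at most $T$ signatures. The number of witnesses is therefore at most $2|\mathcal B|+6|\mathcal B|+T^8$. ∎

*Proof of Theorem 1.* Give each source $(S,v)$ the weight $V_S(v)$, and take $\ell=1$. Let $\mathcal B_1$ be the set of beams with one event. The first wall of a ray from a source changes only at directions through corners or tangent to ellipses, so $|\mathcal B_1|\le 2^nN^{O(1)}$.

Obtain $\mathcal B_{j+1}$ by applying Algorithm 1 to the beams of $\mathcal B_j$, gate by gate. There are at most $4^nN^{O(1)}$ gates, so
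$$|\mathcal B_{j+1}|\le16\,|\mathcal B_j|+4^nN^{O(1)}.$$
Since $\mathcal B_j$ is empty for $j>3n$, there are $2^{O(n)}N^{O(1)}$ beams in total.

To each source, and each of these beams, whose served set is $I$, attach one route. It consists of an optimal route for the source, followed by pieces that contain the arcs of the service events. Let $W$ be the set of these routes.

Starting from the grazing rays and reflecting finitely often at arcs produces countably many lines. Let $x$ lie on none of these lines and on no arc or corner, and let $\gamma$ attain $V_I(x)$. Let $t$ be the last time at which $\gamma$ is at a corner. By Lemma 1 and the choice of $x$, the path runs along no grazing ray after $t$. Moreover, the source $(S(t),\gamma(t))$ has weight $t$.

Apply Lemma 5 repeatedly, until $\gamma$ coasts to $x$. The source or beam reached has served set $I$, and its route $w$ satisfies $F_w(x)=V_I(x)$. Such points $x$ are dense and all the functions are continuous, so $V_I=\min_{w\in W}F_w$ everywhere.

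Finally, suppose that pieces share arcs in case (E). Translate the pieces by generic vectors that tend to zero. There are finitely many possible sets $W$, so one of them works along a subsequence. Each $F_w$ converges uniformly, so this set also works in the limit. ∎

## 4 Exact Algorithms for PDTSPN

### 4.1 Solution Approach

**Theorem 2.** *Consider an instance that satisfies Assumption 1 and has rational data of bit length $L$. An optimal route, and the optimal tour length as an algebraic number, can be computed in $2^{O(n)}L^{O(1)}$ bit operations.*

We use two standard facts.

- **(A)** Consider one polynomial equation of bounded degree, with $\tau$-bit coefficients and a bounded number of free variables. Eliminating $k$ existential quantifiers from it takes time $2^{O(k)}\tau^{O(1)}$ (Basu et al., 2006, Chapter 14).
- **(B)** With a bounded number of variables, quantifier elimination, cylindrical algebraic decomposition, and factorization over $\mathbb Q$ take time polynomial in the number, degrees and bit sizes of the polynomials (Collins, 1975; Kaltofen, 1985).

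*Proof.* Call a size *small* if it is $2^{O(n)}L^{O(1)}$. The inequality $z\ge F_w(x)$ says that a system of $O(n)$ quadratic inequalities in $O(n)$ further variables is solvable. Adding squared slack variables and summing squares turns the system into one quartic equation. By (A), a formula for the graph of $F_w$ can be computed in small time. This graph lies in the zero set of a nonzero polynomial of small degree and bit size.

For an ideal $S$, let $P_S$ be the product of the irreducible integer polynomials that vanish on a two-dimensional part of the graph of $V_S$. By Theorem 1, applied to the customers in $S$, the polynomial $P_S$ divides a polynomial of small degree and bit size. So it has small degree and bit size itself.

By continuity, $P_S$ vanishes on the whole graph. Take a cylindrical decomposition adapted to $P_S$. Over each open cell of the plane, the graph of $V_S$ is one section. The whole graph is the closure of the union of these sections. By (B), this gives a quantifier-free formula of small size for the graph, which we call *reduced*. Also by (B), any quantifier-free formula for the graph can be turned into a reduced one in polynomial time: factor its polynomials, then test the factors and the sections.

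Now start from $V_\emptyset(x)=\|x-p_0\|$ and evaluate
$$V_S(x)=\min_{i\text{ maximal in }S}\ \min_{y\in U_i}\ \bigl(V_{S\setminus\{i\}}(y)+\|x-y\|\bigr),$$
reducing each result. Each step involves a bounded number of variables. The reduction prevents sizes from accumulating, so each of the at most $2^n$ steps takes small time. This yields $V_I(p_0)$.

To recover a route, fix its pieces from last to first. For a proposed final part of the route, let $G(y)$ be the length of a shortest path from $y$ through its pieces to $p_0$, and let $S$ be the ideal of the remaining customers. Compute $G$ by (A), and use (B) to test whether $\min_y(V_S(y)+G(y))=V_I(p_0)$. At most $nN$ tests are needed. ∎

### 4.2 Implementation Details for Polygons

For polygons, we can run Algorithm 1 directly. A large $\ell$ makes the factor $8$ in Proposition 1 negligible.

**Theorem 3.** *Fix $\varepsilon\in(0,1]$. In case (P), a real RAM with square roots finds an optimal tour in time*
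$$N^{O(1/\varepsilon)}\sum_{S\text{ ideal}}(2+\varepsilon)^{n-|S|}\ \le\ (3+\varepsilon)^nN^{O(1/\varepsilon)}.$$

*Proof.* Let $\lambda=2+\varepsilon$, and choose $\ell=O(1/\varepsilon)$ with $\lambda^\ell\ge16\cdot2^\ell$. We keep a list of beams for each gate. Each source keeps the least weight offered to it, together with the corresponding path. Initially, only $(\emptyset\oplus p_0,p_0)$ has a weight, namely $0$. Process the ideals $S$ by increasing size, as follows.

1. Run Algorithm 1 on each gate with served set $S$, and add the output beams to their lists. Whenever a member of any family, with served set $S'$, has a corner $v$ on its outgoing ray, offer its length up to $v$ to the source $(S'\oplus v,v)$.
2. For each weighted source $(S,u)$ and each corner $v$, offer $\omega(S,u)+\|u-v\|$ to $(S\oplus v,v)$. By the triangle inequality, one pass suffices.
3. Add all one-event beams of the weighted sources $(S,v)$ to their lists.

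In case (P), every event enlarges the served set. So each list is complete when it is processed.

Every weight is the length of a feasible path. Conversely, let $\gamma$ be an optimal tour. There are no grazing rays, so Lemma 5 supplies a following trajectory until $\gamma$ coasts to a corner, say at time $t$. The source $(S(t),\gamma(t))$ is then offered the weight $t$. By induction along $\gamma$, we end with $\omega(I,p_0)=V_I(p_0)$.

To count the listed beams, give a beam with served set $S$ the potential $\lambda^{n-|S|}$, and let $\Psi$ be the total potential. An output beam serves at least $\ell$ more customers than the input beams. By Proposition 1,
$$\Psi\le\tfrac12\Psi+N^{O(\ell)}\sum_S\lambda^{n-|S|}.$$
Each potential is at least $1$, so this bounds the number of listed beams.

It remains to implement Algorithm 1. Store a family as a list of disjoint intervals $J$, each with its beam and its length function $\omega+\|x-q\|$. Step 1 is a lower envelope. Step 2(a) cuts each interval at the rays through the $O(N^2)$ corners. Step 2(b) compares two lower envelopes on each wall: that of the arriving intervals, and that of the functions $y\mapsto\inf_{x\in J}(\phi(x)+\|x-y\|)$.

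Each of these functions has $O(1)$ parts of the form $r+\|y-q\|$. A lower envelope of $M$ such partial functions has $O(M\log M)$ parts and is computed in time $O(M\log^2M)$ (Sharir and Agarwal, 1995). Here $\log M=O(n+\ell\log N)$ and $n\le N$. So each round multiplies the size by $N^{O(1)}$, and Algorithm 1 takes time $|\mathcal B|\,N^{O(\ell)}$. ∎

If all customers are paired, the sum in Theorem 3 equals $(\lambda^2+\lambda+1)^{n/2}$. If the order is prescribed, it is $O(\lambda^n)$. After rescaling $\varepsilon$, these give the bases $\sqrt7+\varepsilon$ and $2+\varepsilon$.

### 4.3 Other Supply-Demand Precedences

So far, it never hurt to serve an available customer at once. In the M-M version, the vehicle may have to cross a demand neighborhood and keep its load. This changes the complexity.

We base the lower bound on $\mathrm{FPT}\ne\mathrm{W}[1]$, since a refutation of the Exponential Time Hypothesis has been reported (see Molter, 2026).

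**Theorem 4.** *Consider the M-M or 1-M-1 version with polygonal neighborhoods and one visit per customer.*

1. *It can be solved exactly in time $2^{O(n\log n)}L^{O(1)}$.*
2. *Let $s$ be computable, nondecreasing and unbounded. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm decides in time $2^{(n\log n)/s(n)}L^{O(1)}$ whether the optimum is at most a given rational. This holds for unit quantities, capacity at least the total supply, and neighborhoods that are unions of segments or squares.*

*Proof.* For the first claim, enumerate the feasible orders and apply Theorem 2 to each of them as a total order.

For the second claim, it suffices to treat the M-M version with unlimited capacity. Indeed, exchange supplies and demands, and let a 1-M-1 vehicle of capacity $n/2$ leave the depot full. Its free space then behaves as the M-M load.

We reduce from $m$-SUM: given $m$ lists of $K$ integers, choose one from each list so that the sum is zero. This problem is $\mathrm W[1]$-hard with parameter $m$ (Downey and Fellows, 1995; Abboud et al., 2014).

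Assume $m\ge3$, and let $k\ge3$ be least with $k!\ge K$. Repeating entries, index list $i$ as $(a_{i,\sigma})$, where $\sigma$ ranges over the permutations of $\{1,\dots,k\}$. Let $A\ge1$ bound all $|a_{i,\sigma}|$. The instance will have $n=m(4k+2)$ customers. For a small absolute constant $\kappa>0$, put
$$\eta=\frac{\kappa}{(mk)^{3}},\qquad \mu=\frac{\eta^{2k}}{10},\qquad \delta=\frac{\kappa\mu^2}{n},\qquad \xi=\frac{\kappa\delta\eta^k}{mA}.$$

*Stations.* Take the equiangular $2m$-gon whose sides have lengths $2k+1$ and $1$ alternately. Its perimeter is $\Lambda=m(2k+2)$. Place *stations* at unit steps along its boundary, including the vertices. The depot is one more station, at the midpoint of a long side. Non-consecutive stations are at distance at least $3/2$. A *block* consists of the two ends of a short side and the $k$ stations on either side of them.

*Lanes.* In each block, use coordinates in which the first $k+1$ stations are $(0,0),\dots,(k,0)$ and the short side has direction $d^*=(\cos\frac\pi m,\sin\frac\pi m)$.

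For a sequence $u$ of distinct elements of $\{1,\dots,k\}$, let $u|i$ be its prefix of length $i$, and let $u^-$ be $u$ without its last entry. Let $d_u$ be the unit vector at angle $\sum_i u_i\eta^i$. Define *nodes* by
$$c_\emptyset=(0,0),\qquad c_u=c_{u^-}+d_u\quad(0<|u|<k),\qquad c_\sigma=c_{\sigma^-}+\rho_\sigma d_\sigma\quad(|\sigma|=k),$$
where $\rho_\sigma$ solves $\rho_\sigma-1=\langle d^*,c_\sigma-(k,0)\rangle$. Each node is within $O(m^2k^2\eta)$ of its station.

Let $\bar c_u$ be the mirror image of $c_u$ in the perpendicular bisector of the short side. *Lane* $\sigma$ is the path $c_\emptyset,c_{\sigma|1},\dots,c_\sigma,\bar c_\sigma,\dots,\bar c_\emptyset$. By the choice of $\rho_\sigma$, every lane has length $2k+1$. So each node $c$ has a well-defined distance $\tau(c)$ from the depot along lanes.

We claim that leaving the lanes has a definite cost. Let $c'\neq c$ be a node at the same station as $c$ or at the next one, and suppose that $c'$ does not follow $c$ on a lane or on the link between two blocks. Then
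$$\|c'-c\|\ge\tau(c')-\tau(c)+\mu^2/3. \tag{1}$$

To prove this, let $|v|=|u|+1$ and $u\ne v^-$. Whenever $u|i\ne v|i$, the vector $d_v$ makes an angle of at most $2k\eta^{i+1}$ with $d_{v|i}$, and of at least $\eta^i/2$ with $d_{u|i}$. Therefore
$$\langle d_v,c_{v^-}-c_u\rangle=\sum_{i\le|u|}\langle d_v,d_{v|i}-d_{u|i}\rangle\ge\mu. \tag{2}$$
This gives $\|c_{v^-}-c_u\|\ge\mu$ and $\|c_v-c_u\|\ge\|c_v-c_{v^-}\|+\mu$. Together with their mirror images, these prove (1) unless both nodes are at ends of the short side.

In that remaining case, $\tau(c')-\tau(c)=\langle d^*,c'-c\rangle$, which is at most $1.1$ in absolute value. So it suffices to show that, for $\sigma\ne\sigma'$, the component of $\Delta=c_{\sigma'}-c_\sigma$ perpendicular to $d^*$ has size at least $\mu$.

By symmetry, assume $\langle d^*,\Delta\rangle\le0$. We have $\langle d^*,\Delta\rangle=\rho_{\sigma'}-\rho_\sigma$, while (2) gives $\langle d_\sigma,\Delta\rangle\le\rho_{\sigma'}-\rho_\sigma-\mu$. Hence $\langle d^*-d_\sigma,\Delta\rangle\ge\mu$. The component of $\Delta$ along $d^*$ contributes at most $0$ to this product, so the perpendicular component has size at least $\mu$. This proves (1).

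*Customers.* A *mirror* at a node is a segment of length $\delta$ centered there. The first half of each block has the following customers, each with quantity one.

- For each $t=0,\dots,k-1$, there is a supply customer. Its neighborhood consists of the squares of side $\delta$ centered at the nodes $c_u$ with $|u|=t$.
- For each $j=1,\dots,k$, there is a demand customer $j$. For each $u$ not containing $j$, it has the mirror at $c_u$ that reflects $d_u$ to $d_{uj}$.
- There is one further supply customer. At each $c_\sigma$, it has the mirror that reflects $d_\sigma$ to $d^*$.

The second half of the block is the mirror image of the first, with supplies and demands exchanged.

Now we encode the numbers. The reflections at $c_\sigma$ and $\bar c_\sigma$ compose to a rotation by an angle of order $1/m$. Translating both mirrors by $z$ composes this rotation with a translation. That translation depends linearly on $z$, with an inverse of norm $O(m)$. In block $i$, we choose $z$, of norm $O(m\xi A)\le\delta$, so that the translation is by $\xi a_{i,\sigma}$ perpendicularly to the left of the outgoing lane.

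*Length along given lanes.* Choose lanes $\sigma^1,\dots,\sigma^m$, and let $X=\sum_i a_{i,\sigma^i}$. Compose the reflections in the mirrors of these lanes, in order. Before the encoding, the result is a translation of length $\Lambda$ parallel to the side that contains the depot. Each block has an even number of reflections, so the encoding adds a perpendicular translation of length $\xi|X|$. By unfolding, a tour that touches these mirrors in order has length at least
$$\sqrt{\Lambda^2+\xi^2X^2}. \tag{3}$$

*Yes-instances.* Suppose $X=0$. Send a ray from the depot along its side, and reflect it in the lines of these mirrors. It stays within $O(m\xi A)$ of the lanes and meets each line at an angle of at least $\eta^k/2$. By the choice of $\xi$, it hits the mirrors themselves, and hence also the squares that contain them. It returns to the depot after length $\Lambda$. Pickups and deliveries can alternate along it, so it is feasible.

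*No-instances.* Take any feasible tour of length at most $\Lambda+\xi$. Moving its service points to their stations changes its length by $O(nm^2k^2\eta)<1/4$. An extra step, or a step between non-consecutive stations, would add at least $1/2$ to $\Lambda$. So the tour visits the stations once each, in cyclic order.

The backward direction is infeasible, because the first $k$ stations would leave the vehicle empty and the next has only a demand. So the tour runs forward.

Moving the service points to their nodes changes the length by at most $4n\delta$, and $4n\delta+\xi<\mu^2/3$. By (1), the tour uses exactly the nodes of one lane $\sigma$ in each block.

The vehicle enters each block empty. Demand customer $\sigma_t$ has mirrors only at the first $t$ nodes of the lane, and only $t$ units are collected at those nodes. By induction on $t$, customer $\sigma_t$ is served at the $t$th node, on the mirror that belongs to lane $\sigma$. The same argument, with time reversed, applies to the second half of the block.

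Hence (3) applies. In a no-instance we have $|X|\ge1$, so the optimum is at least $\sqrt{\Lambda^2+\xi^2}$.

*Conclusion.* Round all vertices to rationals within $\xi^2/(100n\Lambda)$. This changes the optimum by at most $\xi^2/(50\Lambda)$, so the threshold $\Lambda+\xi^2/(4\Lambda)$ separates the two cases. The instance has size polynomial in $m$, $K$ and $\log A$.

If $k\ge m$ and $s(k)\ge m$, then $(n\log n)/s(n)=O(k\log k)$, and the supposed algorithm decides the instance in polynomial time. Otherwise, $k$ is bounded by a computable function of $m$, and exhaustive search takes fixed-parameter time. Thus $m$-SUM would be fixed-parameter tractable. ∎

## 5 Concluding Remarks

For planar tours through a depot, the freedom to choose visiting points does not force a search over all orders. Under paired precedence constraints, and under arbitrary ones for polygons, single-exponentially many routes suffice. Under load constraints, the factorial dependence is necessary unless $\mathrm{FPT}=\mathrm{W}[1]$. Versions that the same dynamic program solves for point customers thus have different complexities once customers have neighborhoods.

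These are worst-case results, and we have not optimized the constants in Theorem 2. Our proofs leave four questions open:

- Can the depot be removed?
- Can ellipses be combined with arbitrary partial orders?
- Can the base in Theorem 3 be lowered to $2$?
- Does the lower bound of Theorem 4 hold for convex neighborhoods?
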